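# Coverability in Lossy Graph Transformation Systems: A Lower Bound Beyond Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph transformation systems (GTSs) with edge contraction rules are well-structured for the minor ordering, so their coverability problem is decidable. We prove a lower bound for this problem, for labelled hypergraphs and with the rules as part of the input. Let $L_1$ measure the longest controlled bad sequences of trees under Friedman's gap embedding, and let $L_{d+1}$ do so for gap trees whose leaves carry the trees of level $d$. Instances that come with a bound on the tree-width of all reachable graphs are decidable in time elementary in $L_1$. The general problem is not decidable in time $L_d$ for any $d$. In particular, no decision procedure can be proved to terminate in $\Pi^1_1\text{-}\mathsf{CA}_0$, or in $\mathsf{ACA}_0$ extended by the graph minor theorem for bounded tree-width.

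## 1 Introduction

In a well-structured transition system (WSTS) [1,4], coverability can be decided by a backward search that terminates because the states are well-quasi-ordered. This argument bounds the number of steps only by the length of certain bad sequences. For lossy channel systems and several other models, lower bounds show that no algorithm does essentially better. The highest published bounds of this kind that we know are at level $\mathbf F_{\varepsilon_0}$ of the fast-growing hierarchy [2,3,8].

König and Stückrath [11] gave a general backward search for GTSs, with a choice of ordering and of a class $\mathcal Q$ of graphs to which the search is confined. With the subgraph ordering all rules are allowed, but $\mathcal Q$ must have bounded path length. This case was recently placed within $\mathbf F_{\varepsilon_0}$ [3]. With the minor ordering, first used by Joshi and König [10], the system must be able to contract edges, and in return $\mathcal Q$ may consist of all graphs. We ask what this freedom costs.

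There is a natural guess. Friedman, Robertson and Seymour [5] showed that the graph minor theorem for bounded tree-width is equivalent to Friedman's extension of Kruskal's theorem by a gap condition. One might therefore expect the complexity to be the length function $L_1$ of the gap embedding. We show that $L_1$ does bound the search when $\mathcal Q$ has bounded tree-width.

Without this restriction the problem is much harder. The step from finite sets to gap trees can be repeated any finite number of times, and each resulting length function $L_2,L_3,\dots$ is still a lower bound. No elementary reduction that bounds the tree-width of its instances could show this.

We reduce the task to implementing an order as a data structure that tolerates losses, which we call a *store*. A store turns long bad sequences into hard instances, without ordinal notations. The main difficulty is unbounded width: a wide graph has narrow graphs of all shapes as minors, and a system cannot notice that it holds one. We let each access replace the stored graph by a newly guessed one, which is compared with the old graph but never connected to it. The proofs are in the Appendix.

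## 2 Preliminaries

### 2.1 Lossy Graph Transformation Systems

We use the setting of [11]. A *graph* is a finite edge-labelled hypergraph. Rules are applied by single pushouts, at matches that need not be injective but are *conflict-free*: they never identify a deleted element with a preserved one.

A *loss* deletes an edge, deletes a node with its incident edges, or *contracts* an edge, that is, deletes it and merges its nodes according to some partition. The *minors* of $G$ are the graphs obtained from $G$ by losses. A GTS is *lossy* if it contains rules for all losses.

The *coverability problem* asks, given a lossy GTS and graphs $G_0,G_f$, whether some graph reachable from $G_0$ has $G_f$ as a minor. It is decidable ([10], [11, Proposition 2]). We write $N$ for the size of an instance.

### 2.2 Programs

We describe GTSs as nondeterministic *programs* with finitely many control states and *pointers* to nodes. An instruction can:

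- create a node, or copy or forget a pointer;
- *add* an edge attached to given pointers;
- *take* (remove) an edge with a given label, where at least one of its nodes is prescribed by a pointer and the unprescribed nodes receive new pointers;
- *delete* the node under a pointer, provided no other pointer is on that node.

The control state is the label of a single *control edge*, whose nodes are the pointers. Each instruction is then one rule, and the side condition on deletion is exactly conflict-freeness. We add all loss rules, so losses may occur between any two instructions. Once the control edge is lost, no instruction applies again, and we disregard such runs.

When describing a run we omit the control edge and all components without pointers, which no instruction can reach. A minor of a graph with pointers must retain the pointed nodes, possibly merged. A subroutine may emit output letters to its caller. All statements about a subroutine concern runs in which it returns.

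A *tape* consists of two directed paths of letter edges, or *cells*, starting at two pointers. The paths serve as the two stacks of a Turing tape. An emptiness test is replaced by discarding the stack. A program can thus simulate a Turing machine running in space $O(j)$ on a tape of length $j\ge1$, which it first erases. The length never increases during the simulation, and *if the length is unchanged, the simulation was correct*.

### 2.3 Gap Orderings

The signature $\Sigma_k$ has sorts $1,\dots,k$ and, for each profile $\sigma_1\times\dots\times\sigma_r\to\sigma$ with $0\le r\le2$, exactly $k+1$ symbols. In a *term over* a quasi-order $X$, each occurrence of a nullary symbol $f$ carries an element $x\in X$ and is written $f[x]$.

**Definition 1 (Gap embedding).** A subterm $u$ of $t$ is a *$\sigma$-subterm* if all subterms on the path from $t$ to $u$, both included, have sort at least $\sigma$. It is *visible* if moreover $t$ and $u$ both have sort $\sigma$. We put:

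- $f[x]\trianglelefteq t$ if $t$ has a visible subterm $f[y]$ with $x\le y$;
- $f(s_1,\dots,s_r)\trianglelefteq t$ if $t$ has a visible subterm $f(t_1,\dots,t_r)$ with $s_j\trianglelefteq t_j$ for all $j$.

The terms of sort 1 form the quasi-order $T_k(X)$.

*Example 1.* Let $a\colon2\to2$, $u\colon2\to1$ and $v\colon1\to2$, and let $c$ be a leaf of sort 2. Then $c\trianglelefteq a(c)$, but $c\not\trianglelefteq v(u(c))$, since the path to $c$ passes through sort 1.

**Definition 2 (Iterated gap orderings).** Let $J(X)$ be the set of pairs $(k,t)$ with $k\geq1$ and $t\in T_k(X)$. Put $(k,t)\le(k',t')$ if $k<k'$, or if $k=k'$ and $t\trianglelefteq t'$. Let $X_0$ be the one-point order and $X_{d+1}=J(X_d)$.

Elements are written as strings in the obvious way, with $k$ in unary, and $|x|$ is the length of the string. The size of $t\in T_k(X)$ is that of $(k,t)$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

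**Definition 3 (Length functions).** A sequence $x_1,x_2,\dots$ is *bad* if $x_i\not\le x_j$ for all $i<j$, and *$n$-controlled* if $|x_i|\le\mathrm{tow}(n+i)$ for all $i$. We write $L_d(n)$ for the supremum of the lengths of $n$-controlled bad sequences in $X_d$.

## 3 Stores: A General Framework for Lower Bounds

A store lets a caller confirm that an element is present, or make sure that it is absent from now on. No run may add elements, however the caller behaves.

**Definition 4 (Store).** A *store* for $X$ consists of subroutines Create and Visit, a set of graphs with pointers called *objects*, a set $\mathrm{val}(G)\subseteq X$ for each object $G$, and sets of words $\mathrm{Yes}(x)$ and $\mathrm{No}(x)$ for each $x\in X$. We require:

- **(S1)** Create returns an object. If $G'$ arises from an object $G$ by losses or by Visit, then $G'$ is an object and $\mathrm{val}(G')\subseteq\mathrm{val}(G)$.
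- **(S2)** Let Visit lead from an object $G$ to $G'$. If its output is in $\mathrm{Yes}(x)$, then $x\in\mathrm{val}(G)$. If its output is in $\mathrm{No}(x)$, then $x\notin\mathrm{val}(G')$.
- **(S3)** For each $y\in X$ and finite $F\subseteq X$ there is a set of objects called *exact* for $(y,F)$. Create can return one of them. From each of them and for each $x\in F$, Visit can return one of them, with output in $\mathrm{Yes}(x)$ if $x\le y$ and in $\mathrm{No}(x)$ otherwise.
- **(S4)** Given $x$, a nondeterministic machine that reads a word once can recognise $\mathrm{Yes}(x)$ and $\mathrm{No}(x)$ in space $O(|x|)$.

Checking an output needs a tape, and tapes are lossy. The next procedure therefore uses the length of the tape as its loop counter. A loss resets the counter, so that the spoiled check has to be repeated.

**Procedure 1 (Transfer).**

*Parameter:* A partial map $j\mapsto(a_j,b_j)\in X^2$ that is computable, together with its domain, in space $O(j)$.

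*Input:* A graph $G$ with pointers and a tape $K$.

*Preparation:* Call Create to obtain $G'$. Let $K'$ be an empty tape.

*Step (repeated any number of times):* Remove a cell from $K$ and add one to $K'$. On $K'$, simulate a machine that determines the tape length $j$ and does nothing if $(a_j,b_j)$ is undefined. Otherwise it chooses one of two checks:

1. visit $G$ and check that the output is in $\mathrm{Yes}(a_j)$;
2. visit $G'$ and check that the output is in $\mathrm{No}(b_j)$.

A failed check blocks the run.

*Result:* Forget $G$ and $K$, and return $G'$ and $K'$.

**Proposition 1.** *Let $c$ be the initial length of $K$ and $c'$ the final length of $K'$.*

1. *We have $c'\le c$, and the result $G'$ is an object even if the input $G$ is not.*
2. *Let $1\le j\le c'$ with $(a_j,b_j)$ defined. If $G$ is an object, then $b_j\in\mathrm{val}(G')$ implies $a_j\in\mathrm{val}(G)$. If check 1 is disabled, then $b_j\notin\mathrm{val}(G')$.*
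3. *Let $F$ contain all $a_j,b_j$ with $j\le c$, and let $G$ be exact for $(y,F)$. Suppose each of these pairs satisfies $a_j\le y$ or $b_j\not\le y'$. Then some run has $c'=c$ and returns an object exact for $(y',F)$. If always $b_j\not\le y'$, neither check 1 nor $G$ is needed.*

Repeated transfers walk backwards along a bad sequence, and losses cannot shorten the walk. In what follows, $M$ is a deterministic Turing machine started on the empty tape.

**Proposition 2.** *Fix a store for $X$. Given $M$ and a linear-space machine that computes $Z_m\in X$ from $1^m$, one can construct in elementary time an instance of coverability with the following properties. It is positive if $M$ halts after $\ell$ steps and $Z_1,\dots,Z_\ell$ is bad. It is negative if $M$ does not halt.*

## 4 Stores for Gap Orderings

### 4.1 A Fixed Number of Sorts

As in [5], we enforce the gap condition by connectivity. Each symbol becomes a clique on $3k+1$ nodes, and a subterm of sort $\sigma$ is attached to its parent by $\sigma$ disjoint edges. A connection of width $\sigma$ cannot be routed through a thinner one. The program must not depend on $k$, so it receives $k$ as the length of a *rank tape*.

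**Proposition 3.** *Let $X$ have a store. There are two subroutines, independent of $k$, that form a store $\mathcal S_k$ for $T_k(X)$ in all runs during which their rank tape has constant length $k\ge1$. The machine in (S4) is also independent of $k$.*

### 4.2 An Unbounded Number of Sorts

If the rank tape shrinks, the cliques built earlier are too large, and one of them can imitate a whole term of the smaller rank. The order $J(X)$ permits this as a loss. But (S2) must also hold afterwards, when the graph is no longer an object of $\mathcal S_k$. Here we use Proposition 1(1): a transfer yields an object whatever its input.

**Proposition 4.** *If $X$ has a store, so does $J(X)$. Hence every $X_d$ has a store.*

### 4.3 The Lower Bound

A longest bad sequence need not be easy to compute. We avoid finding one by following all controlled bad sequences at once.

**Proposition 5.** *Fix $d$. From $n$ one can construct in elementary time a linear-space machine computing a sequence $Z_1,Z_2,\dots$ in $X_{d+1}$ such that $Z_1,\dots,Z_\ell$ is bad for every finite $\ell\le L_d(n)$.*

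Propositions 2, 4 and 5 together give the main result.

**Theorem 1 (Lower bound).** *Fix $d\ge1$. From $M$ and $n$ one can construct in elementary time an instance of coverability for lossy GTSs that is positive if $M$ halts within $L_d(n)$ steps, and negative if $M$ does not halt.*

**Corollary 1.** *All values $L_d(n)$ are finite. For no $d$ can coverability for lossy GTSs be decided in time $L_d(N)$ for all large $N$.*

Let BGMT be the statement that, for every $k$, the graphs of tree-width at most $k$ are well-quasi-ordered by minors. Here, as in [5], ordinary unlabelled graphs are meant.

**Corollary 2.** *No algorithm deciding coverability for lossy GTSs can be proved to terminate on all inputs in $\mathsf{ACA}_0+\mathrm{BGMT}$, or in $\Pi^1_1\text{-}\mathsf{CA}_0$.*

### 4.4 Bounded Tree-Width

The tree-width of a hypergraph is that of the ordinary graph in which two nodes are adjacent when they share an edge. A *bounded instance* includes a number $k$ in unary, with the promise that every graph reachable from $G_0$ has tree-width at most $k$.

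**Theorem 2 (Upper bound).** *There is a constant $c$ such that the backward search of [11], restricted to graphs of tree-width at most $k$, decides bounded instances in time elementary in $L_1(N+c)$. Consequently, there is no elementary-time reduction from coverability for lossy GTSs to its bounded instances.*

## 5 Conclusion

We have shown that removing the tree-width restriction from the minor instance of [11] raises its complexity past every finite iteration of the gap construction. We have not proved a matching upper bound. It remains open whether coverability is complete for the length function of the full minor ordering. Our systems also use hyperedges, with a control edge whose arity grows with $d$, and we make no claim for binary edges alone.

*Related work.* The closest combinatorial result is [5]. Krombholz and Rathjen [12] bound the logical strength of the full graph minor theorem from above. Such results concern the ordering and do not by themselves make a decision problem hard.

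The usual lower bounds for WSTSs weakly compute a fast-growing function and its inverse [3,8,15]. From this work we take the detection of losses by a conserved budget. Restarting a simulation with a growing budget is an idea of Mayr [13], and our traversal of terms uses Huet's zipper [9]. The encoding behind Theorem 2 is the classical argument with linked decompositions [7,17], adapted to hyperedges.

## A Proofs

### A.1 Gap Orderings

**Lemma 1.** *If $t\trianglelefteq t'$ and $u$ is a $\sigma$-subterm of $t$, then $u\trianglelefteq u'$ for some $\sigma$-subterm $u'$ of $t'$. The relation $\trianglelefteq$ is a quasi-order, it is preserved by contexts, and every visible subterm of $t$ embeds into $t$.*

*Proof.* We use induction along the path to $u$. Suppose $v=f(v_1,\dots,v_r)$ is on this path and embeds into a $\sigma$-subterm $v'$ of $t'$. Then $v'$ has a visible subterm $f(v'_1,\dots,v'_r)$ with $v_j\trianglelefteq v'_j$. This is again a $\sigma$-subterm of $t'$, and so is $v'_j$ if $v_j$ has sort at least $\sigma$.

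Transitivity follows by induction on the first term, since a visible subterm of a visible subterm is visible. The other claims are immediate. ∎

### A.2 The General Framework

*Proof of Proposition 1.* Each cell added to $K'$ is paid for by a cell of $K$. No instruction connects $G'$ to $G$ or to a tape. Whatever the simulated machine does, $G'$ undergoes only losses and visits. So (S1) gives (1).

For (2), call $j$ *settled* if its pair is undefined, or $a_j$ belongs to the initial value of $G$, or $b_j$ does not belong to the current value of $G'$. If check 1 is disabled, omit the second alternative. By (S1), a settled number stays settled.

We claim that after each step, all numbers up to the length of $K'$ are settled. Suppose the simulation starts with length $j$, so that all smaller numbers are settled. If the length drops, there is nothing to show. Otherwise the simulation is correct, and (S2) settles $j$.

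For (3), let Create return an exact object and perform $c$ steps without losing a cell, using (S3) in each. ∎

*Proof of Proposition 2.* We may assume that $M$ takes at least one step. Let $(a_j,b_j)=(Z_{j+1},Z_j)$, undefined if $M$ halts within $j$ steps. The program is:

1. Build a tape $K$ of any length. Run Transfer with check 1 disabled, obtaining $(G,K)$.
2. Repeat any number of times: remove a cell from $K$, and replace $(G,K)$ by the result of Transfer.
3. Remove a cell from $K$. Visit $G$ and check in the finite control that the output is in $\mathrm{Yes}(Z_1)$. Enter the final state.

The initial and final states have no pointers. The graphs $G_0$ and $G_f$ consist of their control edges.

Suppose $M$ never halts. Call $(G,K)$ *hopeless* if $Z_j\notin\mathrm{val}(G)$ for all $1\le j\le|K|$. Line 1 produces a hopeless pair by Proposition 1(2), and losses preserve hopelessness. An iteration of line 2 leads to $(G',K')$ with $|K'|<|K|$. If $Z_j\in\mathrm{val}(G')$ for some $j\le|K'|$, then $Z_{j+1}\in\mathrm{val}(G)$ and $j+1\le|K|$. So line 2 preserves hopelessness too, and line 3 cannot be completed.

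Suppose $M$ halts after $\ell$ steps and $Z_1,\dots,Z_\ell$ is bad. Let $F=\{Z_1,\dots,Z_\ell\}$. By Proposition 1(3), line 1 can produce a tape of length $\ell$ and an object exact for $(Z_\ell,F)$. Line 2 can pass from length $m$ and $Z_m$ to length $m-1$ and $Z_{m-1}$, because $Z_j\not\le Z_{m-1}$ for $j<m-1$ and $a_{m-1}=Z_m$. Line 3 can be completed when $m=1$. ∎

### A.3 A Fixed Number of Sorts

This subsection proves Proposition 3. The rank tape has constant length $k$ throughout. All labels introduced here are distinct from those of the store for $X$.

**Many labels and pointers.** The program below has a constant number of control variables of $O(\log k)$ bits, which we keep on the rank tape. It also uses $O(k)$ pointers and polynomially many labels for binary edges. We name these by bit strings of one common length and realise them in a fixed program as follows.

A named edge is a ternary edge whose third node starts a private directed path spelling the name, its *tag*. A named pointer is a tagged edge, with a second ternary label, from a *hub* node to its target. Each call creates its own hub. To take a named edge or consult a named pointer, the program takes a ternary edge and checks its tag. A consulted pointer is then recreated. While a ternary edge exists, losses can only shorten its tag. So the check succeeds only for the correct name.

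Objects will contain no pointer edges, and a call takes as many pointer edges as it creates. Consider a call of Create, or of Visit on an object, that returns. No pointer edge can have been lost, or removed by a node deletion. Hence the hub is never merged with another node, and the side condition on deletion holds for named pointers too. Tags of lost edges hang at single nodes and are never read.

After ignoring hubs and tags, such a run is therefore a run of the program with named edges and pointers. Conversely, every run of that program can be realised. We use named edges and pointers from now on. The subroutines for $X$ are called directly.

**Graphs for terms.** We consider terms whose leaves carry objects of the store for $X$. They may also use auxiliary symbols of arity at most 2 and sorts at most $k$. Auxiliary constants carry nothing.

The graph $[t]$ has, for each occurrence of a symbol $f\colon\sigma_1\times\dots\times\sigma_r\to\sigma$, a *clique* with nodes $0,\dots,3k$ and an edge $a\to b$ labelled $(f,a,b)$ for all $a<b$.

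- Node $0$ is the *centre*, and $1,\dots,\sigma$ are the *top ports*.
- For $1\le i\le\sigma_j$, a *link* edge leads from the *argument port* $jk+i$ to top port $i$ of the $j$-th argument.
- At a leaf $f[H]$, a *lid* edge is attached to node $3k$ and to the pointed nodes of a private copy of $H$.

The pointers of $[t]$ are the top ports of its root. A *register holds* $t$ if its part of the graph is a minor of $[t]$ and is disjoint from the other registers.

The routine $\mathrm{build}(f)$ adds a clique with its links or lid. It turns registers holding $t_1,\dots,t_r$ into one holding $f(t_1,\dots,t_r)$, since earlier losses can equally be performed afterwards.

The routine $\mathrm{open}(f)$ takes the edges of a clique for $f$ whose top ports are the pointers of the register. It then takes a link at each argument port, or a lid at node $3k$. Finally it deletes the $3k+1$ nodes one by one. It keeps the pointers to the other ends of the links or of the lid.

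**Lemma 2.** *Suppose $\mathrm{open}(f)$ returns on a register holding $t$. Then $t$ has a visible subterm $f(t_1,\dots,t_r)$ such that the new registers hold $t_1,\dots,t_r$. If $f$ is nullary, then $t$ has a visible subterm $f[H]$ and the result is a minor of $H$.*

*Proof.* We may regard the run as starting from $[t]$. Let $B_a$ be the set of nodes of $[t]$ that have been merged into the node found as number $a$ by the time it is deleted. The side condition on deletion makes these sets disjoint. Each is connected by contracted edges, and any two are joined by a taken clique edge.

The objects at the leaves hang at single nodes. So each $B_a$ remains connected when restricted to the graph of cliques and links. This graph has a tree decomposition with one bag for each clique and one bag of at most $2k$ nodes for each group of links. Pairwise touching connected sets all meet a common bag. There are $3k+1$ sets, so this bag is a clique $C$, and each $B_a$ contains exactly one node of $C$.

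All neighbours of the centre of $C$ lie in $C$. Hence the set $B_a$ containing the centre is a singleton. Every edge at the centre leaves it, so $a=0$. The labels of these edges now show that $C$ belongs to an occurrence of $f$, and that $B_b$ contains node $b$ of $C$ for every $b$.

Let $\sigma$ be the sort of $t$. Each of $B_1,\dots,B_\sigma$ contains a top port of the root and a top port of $C$. It therefore contains a top port of every subterm between them. These subterms have sort at least $\sigma$, so the occurrence is visible.

If $f$ is nullary, then $B_{3k}$ lies within node $3k$ and the object of this leaf. The only lid there is that of the leaf. It was taken, hence not contracted, and the object has only undergone losses.

Otherwise let $a=jk+i$ be an argument port, and let $z$ be top port $i$ of $t_j$. Then $B_a\setminus\{a\}$ lies in $[t_j]$. Let $D$ be the set of nodes finally merged into the target of the link taken at $a$. If this is the link from $a$ to $z$, then $z\in D$. If not, then $B_a\setminus\{a\}$ is connected, contains $z$, and is joined to $D$ by the taken link. Instead of deleting this set, we can contract it into $D$, with the same result. Doing so for every argument port exhibits the result as a minor of the disjoint union of the $[t_j]$, with the correct pointers. ∎

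**Objects and subroutines.** To compare terms, regard an object $H$ at a leaf as the set $\mathrm{val}(H)$ and an element $x$ as $\{x\}$, and order these sets by inclusion. The objects of $\mathcal S_k$ are the minors of graphs $[u]$, where $u$ is a $\Sigma_k$-term of sort 1. We put
$$\mathrm{val}(G)=\{s\in T_k(X)\mid s\trianglelefteq u\text{ for every such }u\text{ with }G\text{ a minor of }[u]\}.$$

Create builds an arbitrary term of sort 1 bottom-up, calling Create for $X$ at the leaves. It keeps finished subterms on a stack made of auxiliary symbols. By Lemma 2, popping may skip entries but always yields a $\Sigma_k$-term.

Visit maintains a *focus* $t$ and a context $C$, representing $C[t]$. The context is a stack of *frames* $f(\square)$, $f(\square,t_2)$ or $f(t_1,\square)$, each either *plain* or *marked*. A frame is an auxiliary symbol whose sort is that of its hole. Its arguments are the rest of the stack and the sibling term, if any. The empty stack is a constant of sort 1. The commands are:

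- $\mathrm{leaf}(f)$: open the nullary symbol $f$ in the focus, visit its object, and rebuild the leaf.
- $\mathrm{down}(f,j)$: open $f$ in the focus, push its frame, and focus on argument $j$.
- $\mathrm{right}(f)$: pop $f(\square,t_2)$, push $f(t,\square)$ for the current focus $t$, and focus on $t_2$.
- $\mathrm{up}(f,j)$: pop a frame for $f$ with hole $j$, and fill the hole with the focus.

Starred commands use marked frames, and the others use plain frames. Visit starts with the empty stack and performs any sequence of commands. It outputs their names and the outputs of the visits at leaves. When the focus has sort 1, it may forget the stack and return.

By Lemma 2, opening the focus first replaces it by a visible subterm. A pop may discard some top frames, forming a context $D$, but then the focus $t$ is visible in $D[t]$. The same holds when the stack is forgotten. A visit at a leaf can only shrink its value. By Lemma 1, the represented term can only decrease. This holds for every term $u$ that the register held initially, which proves (S1).

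**The accepted outputs.** The sets $\mathrm{Yes}(s)$ and $\mathrm{No}(s)$ consist of the outputs of the following command sequences $\mathrm{Find}(s)$ and $\mathrm{Avoid}(s)$. Let $s$ have sort $\sigma$ and be of the form $g[x]$ or $g(s_1,\dots,s_r)$. Both sequences start at a focus of sort $\sigma$.

$\mathrm{Find}(s)$ has three phases.

1. Perform plain down commands, each leading to a focus of sort at least $\sigma$.
2. If $s=g[x]$, perform $\mathrm{leaf}(g)$ with an output in $\mathrm{Yes}(x)$. Otherwise perform $\mathrm{down}^*(g,1)$ and $\mathrm{Find}(s_1)$; then, if $r=2$, $\mathrm{right}^*(g)$ and $\mathrm{Find}(s_2)$; then $\mathrm{up}^*(g,r)$.
3. Perform plain up commands.

$\mathrm{Avoid}(s)$ starts at *enter*.

- *enter:* If the focus has sort less than $\sigma$, go to *leave*. Otherwise perform some $\mathrm{leaf}(f)$ and go to *test*, or some $\mathrm{down}(f,1)$ and go to *enter*.
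- *leave:* Stop; or perform some $\mathrm{right}(f)$ and go to *enter*; or perform some $\mathrm{up}(f,j)$, with $j$ the arity of $f$, and go to *test*.
- *test:* If the symbol just built is not $g$, do nothing. Otherwise, if $s=g[x]$, require that the visit just made had its output in $\mathrm{No}(x)$. In the remaining case, choose $j$ and perform $\mathrm{down}^*(g,j)$, $\mathrm{Avoid}(s_j)$ and $\mathrm{up}^*(g,j)$. Go to *leave*.

The recursion stack of either sequence is just a position in $s$. This gives (S4).

**Proof of (S2).** Both sequences pop as many marked frames as they push, and Visit starts with none. Hence no marked frame is ever discarded. Each starred pop removes the frame of the matching push, and a recursive call never touches the stack below that frame.

For $\mathrm{Find}(s)$, induction on $s$ shows that $s$ embeds into the initial focus. Indeed, the subterm opened in phase 2 is visible in that focus, and the recursive calls start on its arguments. At a leaf we use (S2) for $X$.

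For $\mathrm{Avoid}(s)$, call a term *$s$-free* if $s$ embeds into none of its $\sigma$-subterms. Terms of sort less than $\sigma$ are $s$-free. By Lemma 1, so is every term that embeds into an $s$-free term. A term with $s$-free arguments is itself $s$-free, unless its root is $g$ and $s$ embeds at that root.

We show by induction on $s$ that the following invariants hold.

1. At *leave*, the focus is $s$-free.
2. At *test*, the arguments of the focus are $s$-free.
3. In every plain frame $f(t_1,\square)$ pushed by this call, $t_1$ is $s$-free.

The moves from *enter* and *leave* preserve them, even when plain frames are discarded. So does *test* if the root is not $g$, or if $s$ is a leaf, by (S2) for $X$.

In the remaining case, $\mathrm{down}^*(g,j)$ opens a visible subterm $g(v_1,\dots,v_r)$. By invariant 2, all $v_i$ are $s$-free. The recursive call replaces $v_j$ by some $v'_j\trianglelefteq v_j$, which is therefore $s$-free. By induction, $s_j\not\trianglelefteq v'_j$. So the rebuilt term is $s$-free.

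When $\mathrm{Avoid}(s)$ stops, invariant 1 shows that $s$ does not embed into the focus. Thus $s$ is not in the value of the returned object.

**Proof of (S3).** Here we use the given order of $X$ on leaves. Let $F'$ contain all leaf elements of $y$ and of the terms in $F$. The exact objects are the graphs $[u]$, where $u$ arises from $y$ by replacing each leaf element $z$ by an object exact for $(z,F')$.

Consider runs with no losses outside the calls for $X$, which we choose by (S3) for $X$. If $s\trianglelefteq y$, then $\mathrm{Find}(s)$ follows an embedding and returns to the root. Otherwise $y$ is $s$-free, and $\mathrm{Avoid}(s)$ traverses its $\sigma$-subterms depth-first. At each $g(v_1,\dots,v_r)$ among them, some $j$ satisfies $s_j\not\trianglelefteq v_j$. Then $v_j$ is $s_j$-free, so the recursive call succeeds by induction. In both cases the result is again exact. ∎

### A.4 An Unbounded Number of Sorts

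*Proof of Proposition 4.* Number the elements $x\in J(X)$ by reading their strings as positive integers $\#x$ with $O(|x|)$ bits. An object has three disjoint parts: a rank tape of length $k$, a *precision tape* of length $c$, and an arbitrary graph $G$ with one pointer, over the labels of the subroutines of Proposition 3. If $G$ is an object of $\mathcal S_k$, the value is
$$\{(k',t)\mid k'<k\}\ \cup\ \{(k,t)\mid t\in\mathrm{val}(G),\ \#(k,t)\le c\}.$$
Otherwise the value is $\{(k',t)\mid k'\le k\}$.

Create builds two tapes of arbitrary lengths and calls Create of Proposition 3. To *report* a tape means to traverse it and output one letter per cell. The reported number lies between the final and the initial length. Visit proceeds as follows.

1. Report the rank tape.
2. Replace $G$ and the precision tape by the result of Transfer for $\mathcal S_k$. Here $a_j=b_j=t$ if $j=\#(k,t)$, with $k$ read from the rank tape, and the pair is undefined otherwise. This step has no output.
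3. Report the precision tape.
4. Call Visit of $\mathcal S_k$ and pass on its output.
5. Report the rank tape.

*(S1).* No instruction connects the three parts, so the result is an object. Consider any stretch of losses and complete steps. If the rank tape shrinks, the new value contains only pairs of rank less than the old $k$, and all of these were in the old value.

Suppose its length stays $k$. If $G$ was not an object of $\mathcal S_k$, the old value was the largest possible for this length. If it was, the value can only shrink: in step 2 by Proposition 1, and otherwise by (S1) for $\mathcal S_k$.

*(S2).* Let $p,q,p'$ be the three reported numbers and $w$ the output of step 4. We define:

- $\mathrm{Yes}(k,t)$: either $p>k$, or $p=p'=k$, $q\ge\#(k,t)$ and $w\in\mathrm{Yes}(t)$;
- $\mathrm{No}(k,t)$: either $p'<k$, or $p=p'=k$ and $w\in\mathrm{No}(t)$.

The first alternatives are correct by the definition of the value. If $p=p'=k$, the rank tape has length $k$ throughout steps 2–4. By Proposition 1(1), the graph after step 2 is an object of $\mathcal S_k$, whatever the old graph was. So (S2) for $\mathcal S_k$ applies to step 4.

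For Yes, it shows that $(k,t)$ is in the value after step 2, and hence in the initial value. For No, it shows that $(k,t)$ is not in the value after step 4, and hence not in the final value.

*(S3).* For $y=(k,t)$, choose $c\ge\#x$ for all $x\in F\cup\{y\}$, and let $F'=\{s\mid\#(k,s)\le c\}$. The exact objects have tape lengths $k$ and $c$ and a graph exact for $(t,F')$. Proposition 1(3), with both elements equal to $t$, lets step 2 preserve exactness. Queries of rank $k$ are answered in step 4, and all others by the reports.

*(S4).* The comparisons need only binary counters up to $k+1$ and $\#(k,t)$.

Finally, $X_0$ has a trivial store. Its only object is the empty graph, with value $X_0$. Visit does nothing, Yes contains the empty word, and No is empty. ∎

### A.5 The Lower Bound

*Proof of Proposition 5.* Let $P_h$ be the finite set of $n$-controlled bad sequences of length $h$ in $X_d$. Order it lexicographically, using a fixed linear order on strings. Let $E_h$ be the list of their last elements, in this order, written as
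$$\mathrm{cons}(\mathrm{item}[x_1],\mathrm{cons}(\mathrm{item}[x_2],\dots\mathrm{nil}))\in T_1(X_d),$$
where nil carries a fixed element.

We claim that $E_h\not\trianglelefteq E_{h'}$ if $h<h'$ and $P_h\ne\emptyset$. An embedding would give an increasing map $\varphi\colon P_h\to P_{h'}$ such that the last element of each $\beta$ is below the last element of $\varphi(\beta)$. Truncation $\pi\colon P_{h'}\to P_h$ is monotone. So $\pi\circ\varphi$ is a monotone self-map of a finite nonempty chain, and it has a fixed point $\beta$. Then element $h$ of $\varphi(\beta)$ is below element $h'$, although $\varphi(\beta)$ is bad.

We now slow this sequence down. Given $m$, choose $i$ with $\mathrm{tow}(i)\le m<\mathrm{tow}(i+1)$. Let $w_m$ be $m$ written with exactly $\mathrm{tow}(i)$ binary digits, regarded as a string of unary symbols. Put
$$Z_m=\begin{cases}(n+5-i,\ w_m(\mathrm{nil}))&\text{if }i\le n+3,\\ (1,\ w_m(E_{i-n-3}))&\text{otherwise.}\end{cases}$$

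Let $m<m'\le L_d(n)$. If they have the same $i$, then $w_m$ and $w_{m'}$ are different words of equal length. If not, either $Z_m$ has the larger rank or the claim applies. In every case $Z_m\not\le Z_{m'}$.

The order on $X_d$ is decidable in polynomial time. So exhaustive search computes $E_h$ in space $O(\mathrm{tow}(n+h+3))$, and $Z_m$ is computable in space $O(m+n)$. We keep the additional $O(n)$ cells in the finite control. ∎

If some $L_d(n)$ were infinite, Theorem 1 would reduce the halting problem to coverability, which is decidable. So all these values are finite.

**Lemma 3.** *For $d\ge1$, every finite composition of $L_d$ and elementary functions is eventually smaller than $L_{d+1}$.*

*Proof.* Strings of $\mathrm{tow}(n)$ unary symbols over a fixed leaf form an antichain. Hence $L_d(n)\ge\mathrm{tow}(n)$ for large $n$, and $L_d$ eventually dominates every elementary function. It suffices to show that $L_{d+1}(n+c)$ is at least the $n$-fold iterate of $L_d$ at $n$, for a constant $c$.

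Put $p_0=n$ and $p_{i+1}=L_d(p_i)$. For $i<n$, take a $p_i$-controlled bad sequence of length $p_{i+1}$, and replace each entry $x$ by $(n-i,\mathrm{item}[x])$. The concatenation of these blocks is bad. At least $p_i-n$ entries precede block $i$, so the concatenation is $(n+c)$-controlled. ∎

*Proof of Corollary 1.* Suppose an algorithm runs in time $L_d(N)$. By the recursion theorem, there is for each $n$ a machine $M_n$ of size $O(n)$ that constructs the instance of Theorem 1 for $(M_n,n)$ at level $d+1$. It then runs the algorithm on this instance, and halts if and only if the answer is negative.

A positive answer would imply that $M_n$ halts, which is contradictory. So the instance is negative. Thus $M_n$ halts, but only after more than $L_{d+1}(n)$ steps. Its running time is at most $e(L_d(e(n)))$ for an elementary $e$. This contradicts Lemma 3. ∎

*Proof of Corollary 2.* Let $\alpha=\psi_0(\Omega_\omega)$, with its standard notations. Put $\theta_0=\alpha+1$ and $\theta_{m+1}=\omega^{\theta_m}$. We use three known results.

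- Over $\mathsf{ACA}_0$, BGMT is equivalent to the well-foundedness of $\alpha$ ([5], [12, Theorem 5]). The arithmetical consequences of this theory are therefore provable in Peano arithmetic with transfinite induction up to $\alpha$. By the ordinal analysis of $\Pi^1_1\text{-}\mathsf{CA}_0$ (see [16]), so are the $\Pi^0_2$ consequences of $\Pi^1_1\text{-}\mathsf{CA}_0$.
- Every provably total function of that extension of arithmetic is bounded by $e(N+D(N))$. Here $e$ is elementary, and $D(N)$ is the length of the strictly descending initial part of a sequence $h(N,1),h(N,2),\dots$ below a fixed $\theta_m$, with $h$ elementary [6].
- There is an increasing sequence $\alpha_k$ with limit $\alpha$, and an elementary translation of ordinals $\beta<\alpha_k$ into trees $U_\beta$ with labels $1,\dots,k$, such that a gap embedding of $U_\beta$ into $U_\gamma$ implies $\beta\le\gamma$ (Friedman, see [16]). Such an embedding is injective and preserves labels and infima. Each vertex skipped above the image of $v$, back to the image of its parent or to the root, has a label at least that of $v$.

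We first map ordinals to $X_1$. Encode a vertex with label $i$ as a unary symbol of sort $i$, applied to the list of its encoded children. Lists have sort $k+1$, so their only visible subterms are their suffixes. By induction, an embedding of these terms gives a gap embedding of the trees.

For $\beta<\alpha$, take the least $k$ with $\beta<\alpha_k$. Put a separate root symbol of sort 1 above the term for $U_\beta$, and give the result rank $k+1$. This defines a map $\eta\colon\alpha\to X_1$ for which $\eta(\beta)\le\eta(\gamma)$ implies $\beta\le\gamma$.

Next, encode $\beta<\alpha$ by the leaf $\mathrm{item}[\eta(\beta)]$, and $\alpha$ by a different leaf symbol. Encode an ordinal below $\theta_{l+1}$ by the list of the encoded exponents in its Cantor normal form, using separate list symbols of sort 1 for each $l$. An embedding of such lists matches exponents injectively with exponents at least as large. With rank $m+1$, we obtain a map $\theta_m\to X_2$ that turns descending sequences into bad sequences and has elementary size.

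Hence $D(N)\le L_2(N+c)$ for a constant $c$. By Lemma 3, every provably total function of either theory is eventually below $L_3$. The worst-case running time of a provably terminating algorithm is such a function, so Corollary 1 applies. ∎

### A.6 Bounded Tree-Width

Here $|G|$ counts nodes and edges.

**Lemma 4.** *Suppose that $k$, the number of labels and their arities are at most $N$. For some $k'\le2^{N^{O(1)}}$, the graphs $G$ of tree-width at most $k$ can be mapped to terms $t_G\in T_{k'}(X_0)$ with $2|G|+1$ symbols, such that $t_G\trianglelefteq t_H$ implies that $G$ is a minor of $H$.*

*Proof.* Add a unary edge at each node and two nullary edges, with new labels. It suffices to treat these enlarged graphs. For a set $A$ of edges, let $\partial A$ be the set of nodes incident with both $A$ and its complement. The function $|\partial A|$ is symmetric and submodular, and has branch-width at most $k+1$ [14]. Every such function has a linked branch decomposition of optimal width [7, Theorem 2.1].

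Rooting this decomposition at one of the new nullary edges gives a binary tree whose leaves are the other edges. Let $E_x$ be the set of edges below a vertex $x$. Then $|\partial E_x|\le k+1$. Linkedness says that if $y$ is an ancestor of $x$ and $E_x\subseteq A\subseteq E_y$, then $|\partial A|\ge|\partial E_z|$ for some $z$ on the path from $y$ to $x$.

Give $x$ the sort $|\partial E_x|+1$. Let $G_x$ be the graph formed by $E_x$, with pointers on $\partial E_x$. We number these pointers from the root downwards. Let $y$ be the nearest proper ancestor of $x$ whose sort is at most that of $x$. If there is none, or if its sort is smaller, choose any numbering.

Otherwise there are $|\partial E_x|$ node-disjoint paths from $\partial E_y$ to $\partial E_x$ through edges of $E_y\setminus E_x$, where a hyperedge may serve several paths. To see this, let $S$ be a separating set of nodes. Let $A$ consist of $E_x$ and all edges of $E_y\setminus E_x$ incident with a node reachable from $\partial E_x$ by such a path avoiding $S$. Then $\partial A\subseteq S$. Linkedness gives $|S|\ge|\partial E_x|$, and Menger's theorem gives the paths.

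Number $\partial E_x$ along these paths. Contracting them shows that $G_x$ is a minor of $G_y$, respecting pointers. By iteration, the same holds whenever $x$ is visible from $y$.

The symbol at a leaf $x$ records the isomorphism type of $G_x$. The symbol at an inner vertex records which pointers of the vertex and of its two children coincide. At most $2^{N^{O(1)}}$ symbols are needed.

Suppose the term at $x$ in $t_G$ embeds into the term at $y$ in $t_H$. We show by induction that $G_x$ is a minor of $H_y$. After passing to a visible subterm, we may assume that the symbols agree and the arguments embed. For leaves, the graphs are isomorphic. Otherwise both graphs are glued from their two parts in the same way, and the losses given by induction can be performed in the two parts separately. ∎

*Proof of Theorem 2.* Let $\mathcal Q$ be the class of graphs of tree-width at most $k$. It is decidable and closed under minors. If $G_f\notin\mathcal Q$, the instance is negative. Otherwise the search computes $I_0=\{G_f\}$ and $I_{i+1}=I_i\cup\mathit{pb}_{\mathcal Q}(I_i)$, where $\mathit{pb}_{\mathcal Q}$ yields minimal pushout complements in $\mathcal Q$. By [11, Theorem 1(iii)] and the promise, the limit decides the instance.

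Outside the match, a pushout complement maps injectively into the rewritten graph, except for edges at deleted nodes. A minimal one has no such edges. So the graphs in $I_i$ have at most $(i+1)N$ elements, and enumeration computes $I_i$ in time elementary in $i+N$.

For each step $i$ that enlarges the upward closure, choose a graph in $I_i$ with no minor in $I_{i-1}$. These graphs form a bad sequence. Lemma 4 turns it into an $(N+c)$-controlled bad sequence in $X_1$. So there are at most $L_1(N+c)$ such steps, which gives the time bound.

By Lemma 3, an elementary reduction to bounded instances would decide the general problem in time $L_2(N)$ for large $N$. This contradicts Corollary 1. ∎
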